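# AVERAGE COST SEMI-MARKOV DECISION PROBLEMS WITH DECENTRALIZED NOISY INFORMATION, RECURRENCY CONDITIONS AND ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a denumerable state semi-Markov decision model with bounded costs, run by several cooperating controllers who each see only their own signals. We assume that the likelihood ratios of the joint signal between states are bounded. We also assume that the underlying chain is scrambling in one step, or that it satisfies a simultaneous recurrency condition and has diagonal transition probabilities bounded away from zero.

We prove that the minimal average cost is then independent of the initial state. One policy attains it, both in a strong expected sense and almost surely, and periodic policies approach it at a polynomial rate. For finite models with rational data it can be computed to any accuracy. Under a stronger domination condition, and with finite action and signal sets, the optimality equation of the decentralized problem has a bounded solution.

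The recurrency conditions alone do not suffice. Without the noise assumption, or with noise but neither one-step scrambling nor a positive diagonal, no algorithm approximates the minimal average cost.

KEY WORDS & PHRASES: *Semi-Markov decision model, decentralized control, private signals, average costs, recurrency conditions, optimality equation, finite memory, undecidability.*

## 1. INTRODUCTION

A system with denumerable state space $I$ is run by $M$ controllers who have a common objective but do not pool their information. At each decision epoch controller $m$ picks an action from a set $A^m$. Suppose the state is $i$ and the joint action is $a\in A=A^1\times\dots\times A^M$. The expected cost is then $c(i,a)$, the expected time to the next epoch is $\tau(i,a)$, and the new state is $j$ with probability $p_{ij}(a)$.

Next, a joint signal $y=(y^1,\dots,y^M)$ is drawn with probability $r_j(a,y)$ from a denumerable set $Y=Y^1\times\dots\times Y^M$, and controller $m$ is told $y^m$. The controllers count the epochs and observe nothing else. The components of $y$ may be dependent. We call the model *finite* if $I$, $A$ and $Y$ are finite. The standing assumptions are these.

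A1. The function $c$ is bounded.

A2. There are numbers $\tau_0,\tau_1$ with $0<\tau_0\le\tau(i,a)\le\tau_1<\infty$ for all $i,a$.

A3. Each $A^m$ is a compact metric space and each $p_{ij}(\cdot)$ is continuous on $A$.

A *policy* $\sigma$ specifies, for each $m$ and $t\ge0$, the action of controller $m$ at epoch $t$ as a function of $y^m_1,\dots,y^m_t$. Randomized policies are mixtures of these, and our lower bounds on costs carry over to them. With $X_t$ and $a_t$ the state and joint action at epoch $t$, put

$$V_n(i,\sigma)=E_\sigma\Big[\sum_{t<n}c(X_t,a_t)\,\Big|\,X_0=i\Big],\qquad T_n(i,\sigma)=E_\sigma\Big[\sum_{t<n}\tau(X_t,a_t)\,\Big|\,X_0=i\Big].$$

Write $P(a)=(p_{ij}(a))$, and $P(f)=(p_{ij}(f(i)))$ for $f\in F=A^I$. For one controller who sees the state, Federgruen and Tijms [9] solved the average cost problem under each of the following conditions.

C1. For some state $s$, the expected number of transitions under $P(f)$ from $i$ until the next visit to $s$ is bounded in $i$ and $f$.

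C2. No $P(f)$ has two disjoint closed sets, and for some finite $K\subset I$, $\nu\ge1$ and $\rho>0$, every row of every $P(f)^\nu$ gives mass at least $\rho$ to $K$.

C3. For some $\nu\ge1$ and $\rho>0$, any two rows of any $P(f)^\nu$ have overlap at least $\rho$.

Here the *overlap* of two probability vectors is the sum of their componentwise minima.

These conditions make the system forget its initial state. We ask whether this still settles the average cost problem when information is decentralized. The difficulty is that the controllers need not forget. A wrong start can leave their memories inconsistent for ever, without any one of them being able to notice. We shall see that this does happen, and that its effect on the minimal average cost is removed by an arbitrarily small amount of noise in the following sense.

N. There is a $\kappa>0$ such that $r_j(a,y)\ge\kappa\, r_k(a,y)$ for all $j,k,a,y$.

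In a finite model, N says that no joint signal rules out a state with certainty. It allows exact observation of actions, and thus noiseless messages.

Our proofs use two conditions on states and signals together. For $y\in Y^n$, let $Q^\sigma_y(i,j)$ be the probability, under $\sigma$ and from state $i$, that the first $n$ signals are $y$ and that $X_n=j$. Put $q^\sigma_y(i)=\sum_jQ^\sigma_y(i,j)$.

D1. There are $\nu\ge1$ and $\alpha,\beta\in(0,1)$ such that, for all $\sigma$ and all $i,k\in I$,

$$(1.1)\qquad q^\sigma_y(i)\ge\beta\,q^\sigma_y(k)\quad\text{for all }y\in Y^\nu,$$

$$(1.2)\qquad \sum_{y\in Y^\nu}\sum_{j\in I}\min[Q^\sigma_y(i,j),Q^\sigma_y(k,j)]\ge\alpha .$$

D2. There are $\nu\ge1$ and $\beta\in(0,1)$ such that $Q^\sigma_y(i,j)\ge\beta\,Q^\sigma_y(k,j)$ for all $\sigma$, all $i,j,k\in I$ and all $y\in Y^\nu$.

Condition D1 follows from N together with C3 for $\nu=1$. It also follows from N together with any of C1, C2, C3 if $\inf_{i,a}p_{ii}(a)>0$. Such a diagonal is what the data-transformation of [18] supplies in [9]. For one controller, noisy observations were combined with a coupling of the hidden chain by Borkar [2].

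Condition D2 implies D1 with $\alpha=\beta$. For one controller, conditions of this type are known to give a bounded solution of the optimality equation, cf. [11] and [17]. Other sufficient conditions are in [5] and [16], and zero-sum games with public signals are treated in [3]. All these works use the conditional distribution of the state given commonly known observations.

For several controllers, the average cost results known to us need special structure. Examples are one-step delayed sharing [10] (see [13] for the general reduction to common information), independent local chains [15], and zero-delay coding in which the encoder knows what the decoder knows [20]. The last paper also obtains near optimality of periodic finite memory codes. We know of no earlier theorem of the present kind for general private signals. Without conditions on the chain, approximating the minimal average cost is undecidable even for one controller [12].

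In section 2 we prove under D1 that the minimal average cost is a constant, attained by one policy for all initial states. In section 3 we obtain a bounded solution of the optimality equation under D2, for finite $A$ and $Y$. We have not been able to decide whether D1 suffices for this. Section 4 gives convergent upper and lower bounds under D1, and an algorithm for finite models. Section 5 shows that approximation becomes undecidable if the noise, or the positive diagonal, is omitted from the sufficient conditions above.

## 2. THE MINIMAL AVERAGE COST

We begin by passing from stationary rules to arbitrary sequences of joint actions. For finite $I$ a result of this kind is in [8]. The relations among C1, C2 and C3 used at the start of the proof are known, cf. [7].

LEMMA 2.1. Let $\delta=\inf_{i,a}p_{ii}(a)>0$. Suppose that one of C1, C2, C3 holds, or that $I$ is finite and no $P(a)$ has two disjoint closed sets. Then there are $\nu\ge1$ and $\rho>0$ such that

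$$(2.1)\qquad\text{any two rows of any product }P(a_0)\cdots P(a_{\nu-1})\text{ have overlap at least }\rho .$$

PROOF. In every case no $P(a)$ has two disjoint closed sets. We claim that there are a finite set $K$ and a number $B$ such that $H=\inf\{t\ge1\mid X_t\in K\}$ has mean at most $B$ under every $P(f)$ and from every state. This is clear under C1, under C2 and for finite $I$.

Under C3, choose $n$ such that any two rows of any $P(f)^n$ are within $1/4$ in total variation, and fix a state $i_0$. For finite $K$, the set of $f$ for which row $i_0$ of $P(f)^n$ gives mass more than $3/4$ to $K$ is open. These sets increase with $K$ and cover the compact space $F$. So for one finite $K$ all rows of all $P(f)^n$ give mass at least $1/2$ to $K$, and the claim follows.

For $0<\zeta<1$ let $w$ be the bounded solution of the contracting equation

$$w(i)=1+\zeta\max_{a\in A}\sum_{j\notin K}p_{ij}(a)w(j),\qquad i\in I .$$

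By A3 and Scheffé's lemma the maxima are attained by some $f\in F$. Hence $w\le B$. Iterating the equation as an inequality along a fixed sequence of actions gives $E\sum_{t<H}\zeta^t\le B$. Letting $\zeta\uparrow1$, we obtain $EH\le B$ for every such sequence.

Put $n_1=\lceil2B\rceil$. With probability at least $1/2$ the chain enters $K$ by epoch $n_1$, and it may then stand still. Thus each row of each product of $n_1$ matrices has, in some column belonging to $K$, an entry of at least $\rho_1=\delta^{n_1}/(2|K|)$.

Now take $i,k\in K$ and an infinite sequence $(a_t)$. Let $S_t$ and $S'_t$ be the supports of rows $i$ and $k$ of $P(a_0)\cdots P(a_{t-1})$. They increase with $t$, since $\delta>0$. Suppose they never meet. Then their unions $S$ and $S'$ are disjoint. For $j\in S$ and $h\notin S$ we have $p_{jh}(a_t)=0$ for all large $t$. So $S$ is closed under $P(a^*)$, where $a^*$ is a limit point of $(a_t)$. The same holds for $S'$, a contradiction.

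It follows that the least overlap at time $t$ of two rows indexed by $K$ is eventually positive, for every sequence $(a_t)$. This least overlap is nondecreasing in $t$ and lower semicontinuous on the compact space of sequences. Hence at some time $n_2$ it is at least some $\rho_2>0$ for all sequences. Then (2.1) holds with $\nu=n_1+n_2$ and $\rho=\rho_1\rho_2$. ∎

LEMMA 2.2. Condition D1 holds in each of the following cases.

(a) N holds, and C3 holds with $\nu=1$.

(b) N and the hypotheses of Lemma 2.1 hold.

Condition D2 holds in each of the following cases.

(c) The signals are arbitrary, and for some $\beta>0$ we have $p_{ij}(a)\ge\beta p_{kj}(a)$ for all $i,j,k,a$.

(d) The model is finite, N holds, and each $P(a)$ is irreducible with a positive diagonal.

PROOF. In cases (a) and (b) we have (2.1). Fix $\sigma$ and $y\in Y^\nu$, and let $a_0,\dots,a_{\nu-1}$ be the actions taken by $\sigma$ along $y$. Put

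$$P_y=P(a_0)\cdots P(a_{\nu-1}),\qquad \pi_y=\prod_{t=1}^{\nu}\inf_j r_j(a_{t-1},y_t).$$

By N we have, entrywise,

$$(2.2)\qquad \pi_yP_y\le Q^\sigma_y\le\kappa^{-\nu}\pi_yP_y .$$

Also $\sum_{z\in Y}\inf_jr_j(a,z)\ge\kappa$ for every $a$. Summing successively over $y_\nu,\dots,y_1$ therefore gives $\sum_y\pi_y\ge\kappa^\nu$. Hence (1.1) holds for $\beta\le\kappa^\nu$ and (1.2) holds for $\alpha\le\rho\kappa^\nu$.

Case (c) gives D2 with $\nu=1$. In case (d), each further factor $P(a)$ enlarges the support of a row until it equals $I$. So the finitely many products of $|I|$ factors are strictly positive, and D2 follows from (2.2). ∎

For a finite string $y$ of joint signals, let $\sigma/y$ be the policy in which every controller acts as $\sigma$ prescribes after his own part of $y$. This is again a policy, and $Q^\sigma_{yz}=Q^\sigma_yQ^{\sigma/y}_z$.

The next lemma says that almost everything that happens from one initial state can also happen from any other, with a controlled loss of probability.

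LEMMA 2.3. Suppose D1 holds and put $\lambda=1+1/\beta$. For all $\sigma$, all $i,k\in I$ and all $s\ge1$,

$$(2.3)\qquad\sum_{y\in Y^{s\nu}}\sum_{j\in I}\big[Q^\sigma_y(k,j)-\lambda^sQ^\sigma_y(i,j)\big]^+\le(1-\alpha)^s .$$

PROOF. For $y\in Y^\nu$ we define a matrix indexed by pairs of states. With $\mu(j)=\min[Q^\sigma_y(k,j),Q^\sigma_y(i,j)]$, let

$$Z^\sigma_y\big((k,i),(j,h)\big)=\mu(j)\,1_{\{j=h\}}+\big[Q^\sigma_y(k,j)-\mu(j)\big]\frac{Q^\sigma_y(i,h)}{q^\sigma_y(i)} .$$

If $q^\sigma_y(i)=0$, then $q^\sigma_y(k)=0$ by (1.1), and we take this row to be zero. The sum over $h$ equals $Q^\sigma_y(k,j)$. By (1.1), the sum over $j$ is at most $\lambda Q^\sigma_y(i,h)$.

Split $y\in Y^{s\nu}$ into $s$ blocks. Multiply the corresponding matrices, using in each block the policy shifted by the preceding signals. Let $z_y(j,h)$ be the entries in row $(k,i)$ of the product. By induction on $s$,

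$$\sum_hz_y(j,h)=Q^\sigma_y(k,j),\qquad\sum_jz_y(j,h)\le\lambda^sQ^\sigma_y(i,h).$$

In particular, $z$ is a probability distribution of $(y,j,h)$. Two equal coordinates remain equal in every later block. By (1.2), two unequal coordinates become equal in the next block with conditional probability at least $\alpha$. So $z$ gives mass at most $(1-\alpha)^s$ to $\{j\ne h\}$.

Since $\lambda^sQ^\sigma_y(i,j)\ge z_y(j,j)$, the term in (2.3) indexed by $(y,j)$ is at most $\sum_{h\ne j}z_y(j,h)$. Summation gives (2.3). ∎

Fix a real number $x$. Put $W_n=V_n-xT_n$, let $R$ be the supremum of $c-x\tau$ minus its infimum, and define

$$L_n(x)=\inf_\sigma\inf_iW_n(i,\sigma),\qquad U_n(x)=\inf_\sigma\sup_iW_n(i,\sigma).$$

In $L_n$ the controllers choose the initial state. In $U_n$ an opponent chooses it and does not tell them. For $l<n$ we have

$$(2.4)\qquad W_n(i,\sigma)=W_l(i,\sigma)+\sum_{y\in Y^l}\sum_jQ^\sigma_y(i,j)\,W_{n-l}(j,\sigma/y).$$

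Hence $L_n$ is superadditive in $n$. Since the controllers can all discard their signals at an agreed epoch and start another policy, $U_n$ is subadditive.

The following lemma is the central step. A policy that is optimal from the most favourable state cannot offset a bad continuation by an exceptionally good one. It must therefore continue well in every contingency of appreciable probability.

LEMMA 2.4. Let $l\ge1$, $\Lambda\ge0$ and $\varepsilon\ge0$ be such that

$$\sum_{y\in Y^l}\sum_j\big[Q^\sigma_y(k,j)-\Lambda Q^\sigma_y(i,j)\big]^+\le\varepsilon\quad\text{for all }\sigma,i,k.$$

Then $U_n(x)-L_n(x)\le R\{(1+\Lambda)l+\varepsilon n\}$ for all $n\ge1$.

PROOF. Adding a constant to $c-x\tau$ does not change $U_n-L_n$, so we may assume $0\le c-x\tau\le R$. The assertion is trivial for $n\le l$. For $n>l$ we have $L_{n-l}\le L_n\le L_{n-l}+lR$.

Given $\eta>0$, choose $i$ and $\sigma$ with $W_n(i,\sigma)\le L_n+\eta$, and put

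$$\Delta(y,j)=W_{n-l}(j,\sigma/y)-L_{n-l},\qquad y\in Y^l,\ j\in I .$$

Then $0\le\Delta\le nR$, and (2.4) gives

$$(2.5)\qquad\sum_y\sum_jQ^\sigma_y(i,j)\Delta(y,j)\le lR+\eta .$$

Apply the same policy from any state $k$. By (2.4), the hypothesis and (2.5),

$$W_n(k,\sigma)\le lR+L_{n-l}+\sum_y\sum_jQ^\sigma_y(k,j)\Delta(y,j)\le lR+L_n+\Lambda(lR+\eta)+\varepsilon nR .$$

Take the supremum over $k$ and let $\eta\downarrow0$. ∎

THEOREM 2.1. Suppose D1 holds. There is a unique number $g^*$ such that

$$(2.6)\qquad L_n(g^*)\le0\le U_n(g^*)\quad\text{for all }n\ge1 .$$

The differences $b_n=U_n(g^*)-L_n(g^*)$ have the following properties.

(a) $b_n=O(n^\theta)$, where $\theta<1$ depends only on $\alpha$ and $\beta$.

(b) Under D2, $b_n\le(1+1/\beta)\nu R$ for all $n$, with $\nu,\beta$ as in D2 and $R$ taken at $x=g^*$.

(c) Suppose the model is finite, N holds, and each $P(a)$ has a positive diagonal and no two disjoint closed sets. Then $b_n=O(\log n)$.

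PROOF. Fix $x$ and $n\ge2$, and put $s=\lceil\log n/(2\log\lambda)\rceil$. By Lemmas 2.3 and 2.4,

$$U_n(x)-L_n(x)\le R\{(1+\lambda\sqrt n)s\nu+n^{1-\chi}\},\qquad\chi=\frac{-\log(1-\alpha)}{2\log\lambda}>0 .$$

This is $O(n^\theta)$ for any $\theta$ with $\max(1/2,1-\chi)<\theta<1$. By Fekete's lemma, $L_n(x)/n$ and $U_n(x)/n$ therefore have a common limit $\gamma(x)$, and $L_n(x)\le n\gamma(x)\le U_n(x)$.

For $x<x'$, A2 gives

$$\tau_0(x'-x)\le\gamma(x)-\gamma(x')\le\tau_1(x'-x).$$

So $\gamma$ has exactly one zero $g^*$. This proves the first assertion and (a). Part (b) is Lemma 2.4 with $l=\nu$, $\Lambda=1/\beta$ and $\varepsilon=0$.

For (c), take $x=g^*$ and normalize the costs as in Lemma 2.4. Let $p$ and $r$ be the least positive transition and signal probabilities. Put $l=|I||A|$ and let $n>l$. Choose $(i,\sigma)$ attaining $L_n$, so that (2.5) holds with $\eta=0$, and fix $y\in Y^l$ with $q^\sigma_y(i)>0$.

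Some joint action $a$ is used at least $|I|$ times along $y$. Let $I_a$ be the recurrent class of $P(a)$. Each $j\in I_a$ can be reached from $i$ in fewer than $|I|$ steps under $P(a)$. We may make these steps at epochs where $a$ is used and stand still at all other epochs. By N, the signals $y$ are possible along this path. Hence $Q^\sigma_y(i,j)\ge(pr)^l$, and (2.5) yields

$$\Delta(y,j)\le lR(pr)^{-l}\quad\text{for all }j\in I_a .$$

Let $\sigma'$ use $a$ during $s\ge l$ epochs and then start $\sigma/y$. As the normalized costs are nonnegative, we have for every $k$

$$W_n(k,\sigma')\le W_{s+n-l}(k,\sigma')\le sR+L_n+lR(pr)^{-l}+nR\,(1-p^{|I|})^{\lfloor s/|I|\rfloor}.$$

The last factor bounds the probability that $X_s\notin I_a$. It is at most $1/n$ for a suitable $s=O(\log n)$. ∎

We now identify $g^*$ as the minimal average cost. The first part of the next theorem is optimality in the strong sense of [9].

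THEOREM 2.2. Suppose D1 holds. There is a policy $\sigma^*$ such that, for every initial state $i$ and every policy $\sigma$,

$$\lim_{n\to\infty}\frac{V_n(i,\sigma^*)}{T_n(i,\sigma^*)}=g^*\le\liminf_{n\to\infty}\frac{V_n(i,\sigma)}{T_n(i,\sigma)} .$$

Moreover, the ratio $\sum_{t<n}c(X_t,a_t)/\sum_{t<n}\tau(X_t,a_t)$ converges almost surely to $g^*$ under $\sigma^*$. Under any $\sigma$ its lower limit is almost surely at least $g^*$.

PROOF. Take $x=g^*$. By (2.6) we can choose $\sigma_n$ with $\sup_iW_n(i,\sigma_n)\le b_n+1$. Divide the epochs into consecutive blocks of lengths $1,2,3,\dots$, and let $\sigma^*$ start $\sigma_n$ afresh in block $n$.

Let $S_n$ be the sum of $c-g^*\tau$ over block $n$. Let $\bar S_n$ be its conditional expectation given all states and signals up to the start of that block. Under any policy $\bar S_n\ge L_n\ge-b_n$. Under $\sigma^*$ we also have $\bar S_n\le b_n+1$.

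Put $t_n=n(n+1)/2$. The martingale differences $S_n-\bar S_n$ are $O(n)$, and $\sum n^2/t_n^2<\infty$. Hence

$$t_n^{-1}\sum_{k\le n}(S_k-\bar S_k)\to0\quad\text{almost surely.}$$

By Theorem 2.1(a), $\sum_{k\le n}(b_k+1)=o(t_n)$. An unfinished block contributes $O(n)=o(t_n)$.

So the average of $c-g^*\tau$ per epoch has lower limit at least zero under any policy, and limit zero under $\sigma^*$. Both statements hold almost surely and, since $ES_k=E\bar S_k$, also for the expectations. Divide by the corresponding average of $\tau$, which lies in $[\tau_0,\tau_1]$. ∎

REMARK 2.1. We used only that the class of policies contains the constant ones and is closed under the shifts $\sigma/y$ and under restarting at a fixed epoch. The results of this section therefore also hold when the controllers pass signals to each other with fixed delays.

REMARK 2.2. For finite models with N and positive diagonals, the requirement that no $P(a)$ have two disjoint closed sets is exact in the following sense. It is necessary and sufficient for the minimal average cost to be constant for all costs and all nonempty restrictions of the sets $A^m$. Sufficiency is Lemma 2.2(b) with Theorem 2.2. For necessity, retain only the offending joint action, and charge cost 1 on one of its closed sets and 0 elsewhere.

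## 3. THE OPTIMALITY EQUATION

In this section $A$ and $Y$ are finite, while $I$ may be denumerable. We use Witsenhausen's formulation [19], cf. also [6], in which the argument of the value function is the joint distribution of the state and all memories.

A *situation* is a probability distribution $u$ on $I\times Y^t$ for some $t\ge0$. A *decision rule* for $u$ is a map $d:Y^t\to A$ whose $m$th component depends only on the signals of controller $m$. Each situation has finitely many decision rules. Put

$$c(u,d)=\sum_{i,y}u(i,y)c(i,d(y)),$$

and define $\tau(u,d)$ likewise. The next situation $ud$ is given by

$$(ud)(j,yz)=\sum_iu(i,y)\,p_{ij}(d(y))\,r_j(d(y),z),\qquad y\in Y^t,\ z\in Y .$$

THEOREM 3.1. Suppose $A$ and $Y$ are finite and D2 holds. Put $b=\sup_nb_n<\infty$. For $g=g^*$ the equation

$$(3.1)\qquad v(u)=\min_d\{c(u,d)-g\,\tau(u,d)+v(ud)\}\quad\text{for all situations }u$$

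has a solution with $|v|\le b$. For no other $g$ does it have a bounded solution.

Further, let $u_0$ be concentrated on state $i$, let $d_t$ attain the minimum at $u_t$, and put $u_{t+1}=u_td_t$. The policy $\sigma=(d_0,d_1,\dots)$ satisfies $|V_n(i,\sigma)-g^*T_n(i,\sigma)|\le2b$ for all $n$.

PROOF. Let $\Phi_g$ be the operator on the right of (3.1), and put $v_n=\Phi_g^n0$. Then $v_n(u)$ is the least expected sum of $c-g\tau$ over $n$ epochs, starting from $u$. Once the initial string $y$ is fixed, any sequence of decision rules acts as a policy. Also, the rules are allowed to ignore $y$. These two facts give

$$(3.2)\qquad L_n(g)\le v_n(u)\le U_n(g)\quad\text{for all }u .$$

For $g=g^*$ it follows from (2.6) that $|v_n|\le b$. Put $v=\liminf_nv_n$. A lower limit commutes with a minimum over a finite set, so $v_{n+1}=\Phi_gv_n$ implies (3.1).

Conversely, let $v$ be a bounded solution for some $g$. The operator $\Phi_g$ is nonexpansive in the supremum norm, so $\sup|v_n-v|\le\sup|v|$. Then (3.2) gives $\gamma(g)=0$, that is, $g=g^*$.

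Finally, summing (3.1) along $u_0,u_1,\dots$ gives $V_n(i,\sigma)-g^*T_n(i,\sigma)=v(u_0)-v(u_n)$. ∎

The sequence $(u_t)$ is not random, so the controllers can follow this policy without communicating.

## 4. A FINITE HORIZON METHOD

Throughout this section D1 is assumed. The following bounds take the place of the value-iteration bounds of Odoni [14]:

$$g_n^-=\inf_\sigma\inf_i\frac{V_n(i,\sigma)}{T_n(i,\sigma)},\qquad g_n^+=\inf_\sigma\sup_i\frac{V_n(i,\sigma)}{T_n(i,\sigma)} .$$

THEOREM 4.1. Suppose D1 holds. For all $n\ge1$,

$$(4.1)\qquad g_n^-\le g^*\le g_n^+\quad\text{and}\quad g_n^+-g_n^-\le\frac{b_n}{n\tau_0} .$$

If $\sup_iV_n(i,\sigma)/T_n(i,\sigma)\le h$, then the policy that restarts $\sigma$ every $n$ epochs has upper average cost at most $h$ from every state.

PROOF. Take $x=g^*$. We have $V_n/T_n-g^*=W_n/T_n$ and $T_n\ge n\tau_0$. Together with (2.6), this gives

$$\frac{L_n}{n\tau_0}\le g_n^--g^*\le0\le g_n^+-g^*\le\frac{U_n}{n\tau_0},$$

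which proves (4.1). Under the restarted policy, the expected cost of each block is at most $h$ times its expected duration, whatever the state at its start. An unfinished block contributes a bounded amount. ∎

For a finite model with rational data we obtain an algorithm.

*Finite Horizon Method*

Step 0. Choose a rational $\varepsilon>0$ and put $n=1$.

Step 1. Compute $g_n^-$ and $g_n^+$ by going through the finitely many policies for $n$ epochs.

Step 2. If $g_n^+-g_n^-\le\varepsilon$, stop and return both bounds and the periodic repetition of a policy attaining $g_n^+$. Otherwise increase $n$ by one and go to step 1.

By Theorems 2.1 and 4.1 the method stops, and it needs no knowledge of the constants in D1. It returns $g^*$ to within $\varepsilon$, together with a policy that is $\varepsilon$-optimal from every state. Each controller needs only a counter modulo $n$ and fewer than $n$ past signals.

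For a fixed model the final $n$ is bounded by a polynomial in $1/\varepsilon$. It is $O(\varepsilon^{-1}\log\varepsilon^{-1})$ in case (c) of Theorem 2.1 and $O(\varepsilon^{-1})$ under D2. We make no claim that step 1 is efficient. The general finite horizon problem is NEXP-complete [1].

## 5. TWO UNDECIDABILITY RESULTS

In this section the models are finite with rational data and $\tau\equiv1$. We write $g(i)=\inf_\sigma\limsup_nV_n(i,\sigma)/n$.

We use the following result of Condon and Lipton [4], in the form given by Madani, Hanks and Condon [12]. No algorithm distinguishes probabilistic finite automata with rational transition probabilities that accept some word with probability more than $19/20$ from those that accept every word with probability at most $1/20$. Call these the *positive* and the *negative* case.

Given such an automaton, add two absorbing states, *win* and *lose*. Add a letter that sends the accepting states to *win* and the other original states to *lose*. In the positive case some word leads to *win* with probability more than $19/20$. In the negative case no word does so with probability more than $1/20$.

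THEOREM 5.1. In each of the following classes $g(i)$ can depend on $i$, and no algorithm computes $g(i)$ to within $1/4$ from the model and the state $i$.

(a) Models with one controller that satisfy N, C2, and C3 with $\nu=3$.

(b) Models with two controllers, whose signals are functions of the state, that satisfy C1, C2, and C3 with $\nu=1$ and $\rho=1/20$.

PROOF. (a) Add further absorbing states to the automaton until they form at least $19/20$ of its state set $G$. Let $I=G\times G$. There is only one signal, so N holds and a policy is a sequence of actions.

An action consists of a letter and a type, 1 or 2. An action of type 1 *reads* the first coordinate. It applies the letter to the value read, writes the result in the second coordinate, and replaces the first coordinate by an independent uniform element of $G$. Type 2 is symmetric. The cost is 0 if the value read is *win*, and 1 otherwise. Let $i=(z_0,z_0)$, where $z_0$ is the initial state of the automaton.

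While the types alternate, the values read follow the automaton. So $g(i)\le1/20$ in the positive case. When a type is repeated, the value read is uniform, and with probability at least $19/20$ it is one of the added absorbing states. Considering the last repetition, if there is one, we see that in the negative case *win* is read at any epoch with probability at most $1/20$. Then $g(i)\ge19/20$, whereas $g(\textit{win},\textit{win})=0$.

It remains to check the recurrency conditions. Fix $f\in F$ and let $S_n,S'_n$ be the supports of two rows of $P(f)^n$. Suppose $S_3\cap S_3'=\emptyset$. Then the earlier supports are disjoint too.

The successors of a state include a line $G\times\{z\}$ under type 1, and a line $\{z\}\times G$ under type 2. Lines of different types meet. Hence, for $n=0,1,2$, the rule $f$ uses a single type $k_n$ on $S_n\cup S'_n$. If $k_0\ne k_1$, then $S_1$ meets $S_2$, and so $k_1=k_2$. Thus $k_n=k_{n+1}$ for $n=0$ or $n=1$.

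By symmetry we may take this common type to be 1. Both $S_{n+1}$ and $S'_{n+1}$ then contain a state with first coordinate *lose*, and $f$ reads that coordinate. So $S_{n+2}$ and $S'_{n+2}$ both contain $G\times\{\textit{lose}\}$, a contradiction. As $I$ and $F$ are finite, C3 holds with $\nu=3$, and C2 holds with $K=I$.

(b) We first make the automaton tolerate lost letters. Attach a bit, initially 0, to each state other than *win* and *lose*, and attach a bit to each letter. If the two bits agree, the letter acts as before and the bit of the state is reversed. Otherwise nothing happens.

Every new word acts as some old word, so the negative case is preserved. To carry out an old word, repeat each of its letters many times, alternating the bit from one run to the next. The result is correct provided that at least one letter of every run is applied.

Identify the state set $G$ of this automaton with a cyclic group. We store its state in the memories of the controllers by the familiar device of additive secret sharing.

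The states of the model are triples $(x,y^1,y^2)$ with $x\in G^2\cup\{*\}$ and $y^1,y^2\in G$. Controller $m$ observes $y^m$ and chooses a *share* $w^m\in G$. Controller 1 also chooses a letter. Put

$$e=\begin{cases}w^1+w^2&\text{if }x=(w^1,w^2)\text{ or }x=*,\\ \textit{lose}&\text{otherwise.}\end{cases}$$

The cost is 0 if $e=\textit{win}$, and 1 otherwise. In the next state, $y^1$ is a fresh uniform element of $G$. The other components are determined as follows.

- With probability $1/20$ a *reset* occurs. Then $x=*$ and $y^2=-y^1$.
- Otherwise the letter is applied to $e$, with result $e'$. Then $y^2=e'-w^1-w^2-y^1$ and $x=(w^1+y^1,w^2+y^2)$.

The distribution after a reset depends on neither state nor action. Hence C1 and C2 hold, and C3 holds with $\nu=1$ and $\rho=1/20$. Let $i=((z_0,0),0,0)$.

Say that controller $m$ *deviates* at epoch $t\ge1$ if $w^m_t\ne w^m_{t-1}+y^m_t$. Suppose the initial shares are $(z_0,0)$ and nobody deviates. Then $e_t=w^1_t+w^2_t$ follows the automaton, one letter being lost at each reset. In the positive case, sufficiently long runs therefore give $g(i)\le1/10$. From a state with $x=*$ the controllers can start with shares adding up to *win*, so there $g=0$ in both cases.

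Now consider the negative case and any policy. Construct the process from three independent sources: the resets, the random numbers that drive the automaton, and the sequence $(y^1_t)$. Given the first two sources, $y^2_t$ equals $-y^1_t$ plus a function of $y^1_1,\dots,y^1_{t-1}$. So $(y_t^2)$ is also a sequence of independent uniform variables. In particular, the signal sequence of each controller, taken alone, is independent of the resets.

Fix $t$. Let $H^m$ be the last epoch not after $t$ at which controller $m$ deviates, with $H^m=0$ if there is none. This is a function of his own signals. Hence the event $\mathcal B$ that a reset occurs at one of the epochs $H^1,H^1+1,H^2,H^2+1$ has probability at most $4/20$.

Suppose $\mathcal B$ does not occur, and put $H=\max(H^1,H^2)$. If $H\ge1$, the shares at epoch $H$ disagree with $x$, so $e_H=\textit{lose}$. The same is true if $H=0$ and the initial shares differ from $(z_0,0)$. There is no reset at $H+1$ and no later deviation up to $t$. In these cases, therefore, $e_t=\textit{lose}$.

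In the remaining case $e_t$ equals the state of a copy of the automaton that starts in $z_0$, uses the same random numbers, and receives those letters of controller 1 that are not lost. The word received by this copy is independent of its random numbers. So the copy is in *win* with probability at most $1/20$.

Altogether $P\{e_t=\textit{win}\}\le5/20$ for every $t$, and $g(i)\ge3/4$. An approximation to within $1/4$ would thus separate the two cases, as it would in (a). ∎

Part (a) shows that the positive diagonal, which under full information costs no generality, is a real restriction here. Part (b) shows that without noise even regeneration of the state with a fixed probability at every step is not enough for two controllers.
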